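# From Bags of Words to In-Context Learning: Which Tasks Need Word Order and at What Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Wibisono and Wang (2024) proved that a bag-of-words model can complete word analogies in context for a single relation, and can choose between two relations with separate answer sets. We ask how general this phenomenon is. We allow arbitrary task families and vocabularies, and study models that see only the query and the multiset of the other tokens. Such models are never told which answer belongs to which input.

Let $d$ be the number of ordered demonstrations needed for constant error. We prove that *every* learnable family of one-to-one relations remains learnable without word order, under every input distribution. The optimal worst-case prompt length for error $\varepsilon$ is $d^3/\varepsilon^2$, up to logarithms. Learnability also survives when each answer has boundedly many preimages. For unrestricted families and $n$ demonstrations, the optimal worst-case error is $\min(1,dq)$ up to logarithms, where $q\ge 1/n$ bounds the probability of each answer. Thus order is almost worthless when answers are rare. In that regime, the tasks themselves can be learned from fully shuffled documents. Finally, we characterize the families of two-answer tasks that can be learned without order.

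## 1 Introduction

In-context learning (ICL) lets a language model infer a task from demonstrations (Brown et al., 2020). Given *one 3, four 6, two 4, five*, the model should answer *7*. The usual explanation relies on word order, which ties each answer to its input. Now shuffle the demonstrations into the bag *{four, one, two, 3, 4, 6}*. Can the task still be inferred?

Wibisono and Wang (2024) found that word analogies can be completed from co-occurrence alone, whereas certain pattern tasks require positions. In their analogy theorems, however, a single answer reveals the task: capitals and currencies are different words. Their argument does not apply when tasks share their answers. Under uniform inputs, for example, all bijections between two word lists produce the same distribution of answers.

**This work.** We determine what is lost with word order for general task families. A family that needs $d$ ordered demonstrations for constant error can be learned to error about $d/n$ from $n$ ordered demonstrations. Without order, the picture is as follows. Rates are worst-case and omit logarithms.

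| Task family | Best error without order | Result |
|---|---|---|
| Arbitrary, each answer of probability at most $q\in[1/n,1]$ | $\min(1,dq)$ | Theorem 1 |
| One-to-one | $\min(1,d^{3/2}/\sqrt n)$ | Theorem 3 |
| At most $m$-to-one | Tends to zero | Theorem 4 |
| Two answers | Tends to zero iff the swap number is finite | Theorem 5 |

**Summary of contributions.** We (1) show that rare answers make order unnecessary in both prompts and pre-training data, even with nuisance tokens; (2) prove that one-to-one relations never need order, and find the price of removing it; and (3) identify scenarios where order-free learning fails, with an exact criterion for two-answer tasks.

**Related work.** Beyond Wibisono and Wang (2024), the closest results concern regression with shuffled labels (Unnikrishnan et al., 2018; Pananjady et al., 2018). Those treat linear models with generic or Gaussian inputs, whereas *our results cover general task families and unknown input distributions*. Distribution-free bounds for learning from label proportions use a number of bags that grows with the accuracy (Li et al., 2024; Busa-Fekete et al., 2025), whereas *a shuffled prompt is a single bag*. Appendix A gives further comparisons and credits our tools.

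## 2 In-context learning needs no word order when answers are rare

**Tasks and prompts.** Let $X$ and $Y$ be disjoint countable vocabularies of inputs and answers. A task is a map $h:X\to Y$, and $H$ is a family of tasks. For $n\ge2$, a prompt has the form
$$x_1\,h(x_1)\,\cdots\,x_n\,h(x_n)\,x_{n+1},$$
where the $x_i$ are independent draws from a finitely supported distribution $D$. Both $D$ and $h\in H$ are unknown. A model's *error* is the probability that it fails to output $h(x_{n+1})$. The *answer frequency* is $\max_y D(h=y)$.

Let $d(H)$ be the least $d\ge1$ such that some deterministic model, given $d$ ordered demonstrations, has error at most $1/4$ for all $D$ and $h\in H$. Learning is possible with order exactly when $d(H)<\infty$.

**Order-free models.** The *bag* consists of the counts $N_x$ and $M_y$ of each input $x$ and answer $y$ among the demonstrations. An *order-free model* is a possibly randomized function of the bag and the query $x_{n+1}$. Let $R_n(H)$ be the infimum, over these models, of the worst-case error over $D$ and $h\in H$.

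A one-layer transformer without positional embeddings is order-free. So is a bidirectional transformer of any depth without them, read out at the query. Conversely, on a finite vocabulary, uniform attention over one-hot embeddings followed by a large readout computes any order-free rule. If such a network attains the minimum cross-entropy on a mixture of pairs $(D,h)$, its most likely token is the Bayes prediction. Its average error then obeys our upper bounds.

**The mismatch score.** Our learners score a map $g:X\to Y$ by
$$\operatorname{mis}(g)=\#\Big\{y:\ M_y\ne\sum_{x:\,g(x)=y}N_x\Big\}.$$
We call the answers counted here *unbalanced*. If no token repeats and $g$ is one-to-one, minimizing this score amounts to maximizing the number of pairs $(x,g(x))$ that co-occur in the bag.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Roadmap of Section 2.** Section 2.1 removes order from the prompt. Section 2.2 removes it from the pre-training data as well.

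### 2.1 In-context learning from shuffled prompts

**Theorem 1 (ICL with rare answers).** *Let $1/n\le q\le1$.*

*(a) If $d(H)\le d$, some order-free model has error at most $Cqd\log^2 n$ whenever the answer frequency is at most $q$. Suppose further that an adversary, seeing the demonstrations but not the query, inserts or deletes at most $s$ tokens. If insertions come from a finite set $\mathcal N\subset X\cup Y$ fixed in advance, the same model has error at most*
$$Cq\big(s+d\log n\,\log(n+|\mathcal N|)\big).$$

*(b) For each $d\ge8$ there is a family with $d(H)\le d$ for which every order-free model has error at least $c\min(1,dq)$ on some pair $(D,h)$ of answer frequency at most $q$.*

The proof is in Appendix C. When $q$ is of order $1/n$, we recover the ordered rate up to logarithms. For larger $q$, there can be an error floor that no prompt length removes.

Intuitively, each true answer provides a separate test of a candidate map. A family of complexity $d$ can pass only about $d$ of these tests by chance, and each test passed by chance conceals an error of mass at most $q$.

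### 2.2 In-context learning from shuffled pre-training data

Now suppose that the tasks are unknown. Each document is generated by drawing $(D,h)$ from an arbitrary mixture, drawing $n$ demonstrations, and keeping only their bag. A fixed random rule may then insert or delete up to $s\le n$ tokens. A test prompt consists of a new document and an independent query from its $D$.

A *latent-task model* is a distribution $Q$ on countably many maps $X\to Y$. Its loss on a document is
$$\ell_Q=-\log\sum_g Q(g)e^{-\operatorname{mis}(g)}.$$
It answers a query by drawing $g$ with probability proportional to $Q(g)e^{-\operatorname{mis}(g)}$ and applying it. When $s=0$, the loss is at most the ordered cross-entropy $-\log Q\{g:g(x_i)=h(x_i)\text{ for all }i\le n\}$.

**Theorem 2 (Loss on shuffled documents controls ICL error).** *Suppose all answer frequencies are at most $q$, where $q\ge1/n$. Every latent-task model has error at most*
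$$11q\big(\mathbb E\ell_Q+s+\log(e\sqrt n)\big).$$
*If $\widehat Q$ minimizes the total loss on $T$ independent documents over a finite set $\mathcal Q$, its expected error is at most*
$$Cq\Big(\min_{Q\in\mathcal Q}\mathbb E\ell_Q+s+\log n+\frac{n\log|\mathcal Q|}{T}\Big).$$

The proof is in Appendix D. The theorem does not require $Q$ to contain the true tasks.

As an example, suppose the corpus mixes $R$ unknown relations on finite vocabularies. Let $\mathcal Q$ contain all uniform mixtures of $R$ maps, so that $\min_Q\mathbb E\ell_Q\le\log R+s$. Then $T\ge nR|X|\log|Y|$ documents give error $O(q(s+\log(Rn)))$, although no document marks any input–answer pair.

## 3 Word relations can be learned without order under any input distribution

Theorem 1 says little when some answers are frequent. For one-to-one tasks, such as *(country)-(capital)*, we can drop the frequency assumption entirely.

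**Roadmap of Section 3.** Section 3.1 gives the optimal rate for one-to-one tasks. Section 3.2 allows several inputs to share an answer.

### 3.1 In-context learning on one-to-one relations

**Theorem 3 (The price of order for one-to-one tasks).**

*(a) If every task in $H$ is one-to-one and $d(H)\le d$, then*
$$R_n(H)\le C\,\frac{d^{3/2}\log^3 n}{\sqrt n}.$$
*Hence a family of one-to-one tasks is learnable without order if and only if it is learnable with order.*

*(b) For each $d\ge8$ there is a family of one-to-one tasks with $d(H)\le d$ and $R_n(H)\ge c\min(1,d^{3/2}/\sqrt n)$ for all $n$.*

The proof is in Appendix E. Up to logarithms, shuffling raises the worst-case prompt length from $d/\varepsilon$ to $d^3/\varepsilon^2$, whatever the size of the vocabulary.

A candidate with small mismatch is wrong on only about $d$ distinct inputs, although these may carry most of the probability. We repair it by matching their counts to those of the unbalanced answers. The difficulty is that the candidate depends on the counts, so its mistakes could fall precisely where counts are tied. We therefore *sample* the candidate with weight $e^{-\operatorname{mis}(g)}$. Changing two counts changes this distribution by only a constant factor, so ties remain unlikely even after conditioning on the candidate.

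### 3.2 In-context learning on boundedly many-to-one relations

Call a task *$m$-to-one* if each answer has at most $m$ preimages.

**Theorem 4 (ICL on $m$-to-one tasks).** *If every task in $H$ is $m$-to-one and $d(H)\le d$, then*
$$R_n(H)\le C_m(d\log^2n)^{2m}\,n^{-1/7},$$
*where $C_m$ depends only on $m$.*

The proof is in Appendix E. The repair step now solves small subset-sum problems. We have not optimized the exponent.

## 4 Scenarios where order-free in-context learning fails

Section 4.1 considers tasks in which unboundedly many inputs share an answer. Section 4.2 considers models that cannot identify the query.

### 4.1 Failed scenario 1: Tasks with two answers

Let $Y=\{0,1\}$ and $H_{a,b}=\{h\in H:h(a)=1,\ h(b)=0\}$. Define the *swap number*
$$\operatorname{sw}(H)=\sup_{a\ne b}\ \min\big(|H_{a,b}|,|H_{b,a}|\big).$$

**Theorem 5 (Characterization for two-answer tasks).** *If $\operatorname{sw}(H)<\infty$, then $R_n(H)=O(n^{-1/6})$, with a constant depending on $\operatorname{sw}(H)$. Otherwise, $R_n(H)\ge c$ for all large $n$.*

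The proof is in Appendix F. On an infinite ordered vocabulary, one-sided thresholds and indicators of single words can be learned without order. Two-sided thresholds and indicators of pairs of words cannot, although both families have VC dimension two.

### 4.2 Failed scenario 2: Prompts with an unmarked query

A continuous bag of words (CBOW) model places the query in the bag with the other tokens. Our positive results do not extend to such models.

**Proposition 6 (The query must be marked).** *There is a family of one-to-one tasks with $d(H)=1$ such that, for every $n$, any model that sees only the multiset of all $2n+1$ tokens has error at least $1/60$ on some pair $(D,h)$ of answer frequency $1/(n+1)$.*

The proof is in Appendix G.

## 5 Discussion

For tasks on single words, the value of order is governed by how many inputs share an answer. Rare answers can be paired with their inputs through co-occurrence. Frequent answers with few preimages can be paired through their counts. Order is indispensable only when frequent answers have many preimages, as in classification. The success of bag-of-words models on analogies thus reflects a property of all learnable one-to-one families, provided the model knows which token is the query.

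## 6 Limitations and future work

Our results are statistical. The learners may take time exponential in $d$, we do not show that gradient descent finds them, and we report no experiments. The matching bounds differ by logarithms. Theorem 2 assumes one task per document. Theorems 3–5 use exact counts and do not cover nuisance edits.

Inputs are single tokens, so we do not address the need for order *within* an input, which Wibisono and Wang (2024) establish for pattern tasks. Finally, we have no exact characterization for families with three or more answers and unboundedly many preimages.

# Supplementary Material

## A Related work

Bu et al. (2025) and Vasudeva et al. (2026) study how transformers recall stored relations from demonstrations. Sinha et al. (2021) observe that pre-training on shuffled sentences preserves much downstream performance. Causal transformers with several layers can recover positions (Haviv et al., 2022), so our lower bounds do not apply to them.

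In statistics, a shuffled prompt is called a *broken sample*. Bai and Hsing (2005) study when such a sample distinguishes two fixed joint laws. Unnikrishnan et al. (2018) show that $2p$ generic shuffled linear measurements determine a vector in $\mathbb R^p$. This is the closest precursor of Theorem 1(a). Chen et al. (2026) study correspondences constrained by a bipartite graph. Our setting is their complete graph, which, as they note, reveals only the marginals in the absence of further assumptions. *We show that deterministic one-to-one answers are a sufficient further assumption for every learnable family.*

Several tools are borrowed. Lemma 8 is the boosting-based compression argument of David et al. (2016). The random cut in Lemma 7 plays the role of the splitting into independent groups in Pananjady et al. (2018). Theorem 2 uses a PAC-Bayesian change of measure (Catoni, 2007). Our sampling step is the exponential mechanism (McSherry and Talwar, 2007), and using its stability to reuse data follows Dwork et al. (2015). Matching words by their counts is classical frequency analysis.

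We use four published results without proof.

- **(F1)** A two-answer family of VC dimension $v$ has a deterministic ordered model with error at most $v/(n+1)$ (Haussler et al., 1994).
- **(F2)** For such a family, the expected supremum of the absolute difference between empirical and true error is at most $C\sqrt{v/n}$ (Vershynin, 2018, Section 8.3).
- **(F3)** If i.i.d. integer-valued variables have all point masses at most $1-\delta$, then a sum of $n$ of them has all point masses at most $C/\sqrt{\delta n}$ (Rogozin, 1961).
- **(F4)** For every $J$, any sufficiently large set of distinct binary functions contains $h_1,\dots,h_J$, with inputs $z_1,\dots,z_J$, such that the matrix $h_i(z_j)$ is $\mathbf 1[i=j]$, $\mathbf 1[i\ne j]$, or $\mathbf 1[j\le i]$ (Balogh and Bollobás, 2005).

## B Lemmas on the mismatch score

Fix $D$ and $h$. In this appendix, $\operatorname{mis}$ refers to the unedited bag. For $g:X\to Y$, define
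$$\operatorname{err}(g)=D(g\ne h),\qquad \operatorname{emp}(g)=\#\{i\le n:g(x_i)\ne h(x_i)\},$$
$$\operatorname{dam}(g)=\#\{y:h(x_i)=y\ne g(x_i)\text{ for some }i\le n\},$$
$$\lambda_y=nD(h=y,\ g\ne y),\qquad W(g)=\sum_y\min(1,\lambda_y).$$
If the answer frequency is at most $q$ and $q\ge1/n$, then $\lambda_y\le nq\min(1,\lambda_y)$. Hence
$$\operatorname{err}(g)\le qW(g).\tag{1}$$

**Lemma 7.** *For every fixed $g$,*
$$\mathbb E e^{W(g)/11-\operatorname{mis}(g)}\le e\sqrt n,\qquad \mathbb E e^{\operatorname{dam}(g)-2W(g)}\le e\sqrt n,\qquad \mathbb E e^{n\operatorname{err}(g)/2-\operatorname{emp}(g)}\le1.$$

*Proof.* The last bound holds because $\operatorname{emp}(g)$ is binomial and $1-e^{-1}\ge1/2$.

For the other two, let the $N_x$ be independent Poisson variables with means $nD(x)$. Conditioning on their sum being $n$ recovers the true law, and this event has probability at least $1/(e\sqrt n)$. It therefore suffices to bound both Poisson expectations by one.

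In the Poisson model, $\operatorname{dam}(g)$ is a sum of independent indicators with means at most $\min(1,\lambda_y)$. Thus $\mathbb Ee^{\operatorname{dam}(g)}\le e^{(e-1)W(g)}$, which gives the second bound.

For the first, let $Y_0$ contain each answer independently with probability $1/2$, and put
$$\mu_y=\mathbf 1[y\in Y_0]\;nD(h=y,\ g\notin Y_0).$$
Then $\mu_y\le\lambda_y$ and $\mathbb E\mu_y=\lambda_y/4$. When $\lambda_y>0$, concavity gives $\min(1,\mu_y)\ge(\mu_y/\lambda_y)\min(1,\lambda_y)$. We can therefore fix $Y_0$ with $\sum_y\min(1,\mu_y)\ge W(g)/4$.

Condition on all counts except those of inputs with $h(x)\in Y_0$ and $g(x)\notin Y_0$. For $y\in Y_0$, the sum $\sum_{g(x)=y}N_x$ is now fixed. The count $M_y$ is a constant plus a Poisson variable of mean $\mu_y$, independently across $y\in Y_0$.

Every point mass of this Poisson variable is at most $\max(e^{-\mu_y},e^{-1})$. So $y$ is unbalanced with probability at least $(1-e^{-1})\min(1,\mu_y)$. It follows that
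$$\mathbb Ee^{-\operatorname{mis}(g)}\le\exp\big(-(1-e^{-1})^2W(g)/4\big)\le e^{-W(g)/11}.\qquad\square$$

Fix a deterministic ordered model with $d$ demonstrations and error at most $1/4$, extended arbitrarily to all prompts. Put $r=\lceil8\log(2n)\rceil$ and $k=dr$. A sequence of $k$ input–answer pairs defines a map $X\to Y$: split it into $r$ blocks of $d$ demonstrations, run the model on each block, and take a plurality vote with fixed tie-breaking. Let $G(A,B)$ be the set of maps obtained from sequences in $(A\times B)^k$.

**Lemma 8.** *For any $h\in H$ and any nonempty set of at most $n$ pairs $(x,h(x))\in A\times B$, some member of $G(A,B)$ is correct on all of them.*

*Proof.* For every distribution on these pairs, some block of $d$ of them makes the ordered model err with probability at most $1/4$. By the minimax theorem, some distribution on blocks makes it err on each pair with probability at most $1/4$. Draw $r$ independent blocks from this distribution. By Hoeffding's inequality, a given pair lacks a correct strict majority with probability at most $e^{-r/8}\le1/(2n)$. A union bound completes the proof. $\square$

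Let $L=2k\log(n+|\mathcal N|)+3\log n$, so that $L\le Cd\log n\log(n+|\mathcal N|)$. Call a map a *candidate* if it is defined by $k$ pairs whose tokens come from the demonstrations or from $\mathcal N$.

**Lemma 9.** *With probability at least $1-9/n^2$, every candidate satisfies*
$$W(g)\le C(\operatorname{mis}(g)+L),\quad \operatorname{dam}(g)\le C(\operatorname{mis}(g)+L),\quad n\operatorname{err}(g)\le C(\operatorname{emp}(g)+L).$$

*Proof.* Describe each of the $2k$ tokens by the index of a demonstration or by an element of $\mathcal N$. There are at most $(n+|\mathcal N|)^{2k}$ descriptions.

Fix one, and replace the demonstrations it mentions by fresh copies. The new sample is i.i.d. and independent of $g$. On this sample, each of the three exponents in Lemma 7 exceeds $L$ with probability at most $e\sqrt n\,e^{-L}$. Undoing the replacement changes each of $\operatorname{mis}$, $\operatorname{dam}$ and $\operatorname{emp}$ by at most $8k\le CL$. The total failure probability over all descriptions is at most $3en^{-5/2}\le9/n^2$. $\square$

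## C Proof of Theorem 1

**Part (a).** We may assume $s<n$, since the bound is otherwise trivial. Let $A$ and $B$ be the observed sets of inputs and answers. The model selects $\hat g\in G(A,B)$ with the smallest observed mismatch and applies it to the query.

At most $s$ demonstrations lie outside $A\times B$. By Lemma 8, some member of $G(A,B)$ is correct on the rest, so its unedited mismatch is at most $2s$. Each edit changes a mismatch by at most one. Thus $\hat g$ has observed mismatch at most $3s$ and unedited mismatch at most $4s$. Lemma 9 and (1) bound the error by $Cq(s+L)+9/n^2$. The last term is absorbed because $q\ge1/n$.

**Part (b).** First consider inputs uniform on $[0,1]$. The task is $\mathbf 1[x\le t]$ or $\mathbf 1[x>t]$ with equal probability, where $t$ is uniform. Suppose there are $b$ demonstrations, and let $\gamma_0,\dots,\gamma_b$ be the lengths of the gaps into which their inputs cut $[0,1]$.

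Given the inputs, exactly $j$ ones arise from the first orientation with probability $\gamma_j/2$, and from the second with probability $\gamma_{b-j}/2$. These two explanations disagree on every gap $i$ with $i<\min(j,b-j)$ or $i>\max(j,b-j)$. There are $2\lfloor b^2/4\rfloor$ such pairs $(i,j)$. Writing the gaps as normalized independent exponential variables gives
$$\mathbb E\big[\gamma_i\min(\gamma_j,\gamma_{b-j})\big]\ge\frac1{2(b+1)(b+2)}.$$
For $b\ge2$, the Bayes error is therefore at least
$$\frac{\lfloor b^2/4\rfloor}{2(b+1)(b+2)}\ge\frac1{24}.$$
For $b=0$ it equals $1/2$.

Now take $K=\lfloor d/8\rfloor$ independent copies of this problem, each with its own inputs and its own two answers. Add infinitely many dummy inputs, each with its own fixed answer. With order, this is equivalent to a binary family of VC dimension $2K$, so $d(H)\le8K$ by (F1).

Give each copy mass $q'=\min(q,1/(2K))$. Spread the remaining mass over finitely many dummy inputs, with at most $q$ on each. A given copy receives exactly one demonstration with probability at most $1/2$. Since the copies have independent tasks, the Bayes error is at least $Kq'/48\ge c\min(1,dq)$.

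Finally, restrict the vocabulary to rational inputs and round each sampled input up to a multiple of $1/\Gamma$. With probability at least $1-(n+1)/\Gamma$, no answer changes. A model for the rounded problem thus gives one for the continuous problem with almost the same error. Taking the integer $\Gamma$ large proves the bound for a finitely supported $D$. $\square$

## D Proof of Theorem 2

Fix $(D,h)$. Let $\rho$ be the distribution from which the model draws $g$, and let $\operatorname{mis}_0$ be the unedited mismatch. Since $\operatorname{mis}\ge\operatorname{mis}_0-s$, Jensen's inequality gives
$$\tfrac1{11}\mathbb E_{\rho}W(g)\le\log\mathbb E_\rho e^{W(g)/11}\le\ell_Q+s+\log\sum_gQ(g)e^{W(g)/11-\operatorname{mis}_0(g)}.$$
By Jensen's inequality and Lemma 7, the last term has expectation at most $\log(e\sqrt n)$. Applying (1) and averaging over $(D,h)$ proves the first claim.

A mismatch never exceeds the number of tokens, so $u_Q=\ell_Q/(3n)$ lies in $[0,1]$. By convexity, $\mathbb Ee^{-u_Q}\le e^{-\mathbb Eu_Q/2}$. Writing $u_{Q,t}$ for its value on document $t$, we obtain
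$$\mathbb E\max_{Q\in\mathcal Q}\Big(\frac T2\,\mathbb Eu_Q-\sum_{t\le T}u_{Q,t}\Big)\le\log|\mathcal Q|.$$
The expected population loss of $\widehat Q$ is thus at most $2\min_Q\mathbb E\ell_Q+6n\log|\mathcal Q|/T$. The second claim now follows from the first. $\square$

## E Proofs of Theorems 3 and 4

### E.1 The learner

Here $\mathcal N=\emptyset$, so $L\le Cd\log^2n$. Let $A$ be the set of observed inputs and $B=h(A)$ the set of observed answers. For $m$-to-one tasks, the learner has three steps.

1. Among the maps in $G(A,B)$ that send $A$ into $B$ and are $m$-to-one on $A$, draw $g$ with probability proportional to $e^{-\operatorname{mis}(g)}$.
2. Repair $g$ to obtain a labeling $\hat y:A\to B$, as specified below.
3. Choose $f\in G(A,B)$ minimizing $\sum_xN_x\mathbf 1[f(x)\ne\hat y(x)]$, and apply it to the query.

Let
$$\Delta=\{x\in A:g(x)\ne h(x)\},\qquad E=\sum_{x\in A}N_x\mathbf 1[\hat y(x)\ne h(x)].$$

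Step 1 samples from at most $e^L$ maps, one of which has zero mismatch by Lemma 8. Hence $\operatorname{mis}(g)\le2L$ except with probability $e^{-L}$. Since $|\Delta|\le m\operatorname{dam}(g)$, Lemma 9 shows that $|\Delta|\le\Lambda:=CmL$ except with probability $C/n^2$.

By Lemma 8 and the triangle inequality, $\operatorname{emp}(f)\le2E$. Applying Lemma 9 again, the learner's error is at most
$$\frac Cn\Big(L+\mathbb E\big[E\,\mathbf 1[|\Delta|\le\Lambda]\big]\Big).\tag{2}$$
For fixed $h$, the set $\Delta$ is determined by $(A,g)$. The next lemma shows that the counts remain random given this pair.

**Lemma 10.** *Fix inputs $x\ne z$. Condition on $A$, on $g$, and on all counts other than $N_x,N_z$, and suppose $x,z\in A$. This determines $\sigma=N_x+N_z$. For $1\le j\le\sigma-1$, the conditional probability of $N_x=j$ is at most $C/\sqrt{\min(j,\sigma-j)}$.*

*Proof.* Before conditioning on $g$, the law $\pi$ of $N_x$ is binomial with $\sigma$ trials, conditioned to lie in $[1,\sigma-1]$. Put $K=\min(j,\sigma-j)$. For $1\le t\le\sqrt K/2$,
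$$\frac{\pi(j+t)\pi(j-t)}{\pi(j)^2}=\prod_{i=1}^t\frac{j-i+1}{j+i}\cdot\frac{\sigma-j-i+1}{\sigma-j+i}\ge\Big(1-\frac{t^2}K\Big)^2\ge\frac9{16}.$$
So $\pi(j+t)+\pi(j-t)\ge\pi(j)$. Summing over $t$ and including $\pi(j)$ itself gives $\pi(j)\le2/\sqrt K$.

As $N_x$ varies, the sets $A$ and $B$ stay fixed, and so does the set of maps in Step 1. The mismatch of any such map $g'$ changes by at most four, because only the answers $h(x),h(z),g'(x),g'(z)$ are affected. The probability of drawing $g$ therefore changes by a factor of at most $e^8$. By Bayes' rule, the conditional law of $N_x$ is at most $e^8\pi$. $\square$

### E.2 Proof of Theorem 3(a)

When $m=1$, both $g$ and $h$ are bijections from $A$ to $B$. If $g(x)$ is balanced, set $\hat y(x)=g(x)$. Otherwise, choose an unbalanced answer $y$ with $M_y=N_x$, or any answer if none exists.

We claim that if $\hat y(x)\ne h(x)$, then $x\in\Delta$ and $N_x=N_z$ for some $z\in\Delta\setminus\{x\}$. If $x\notin\Delta$, then $g(x)$ is balanced and $\hat y(x)$ is correct. For $x\in\Delta$ there are three cases.

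- If $g(x)$ is balanced, take $z=h^{-1}(g(x))$.
- If $h(x)$ is balanced, take $z=g^{-1}(h(x))$.
- If both are unbalanced, then $h(x)$ is an available choice. So $\hat y(x)$ is another unbalanced answer with count $N_x$. Take $z=h^{-1}(\hat y(x))$.

In each case $z\ne x$ and $N_z=N_x$. In the first two cases, $z\in\Delta$ by injectivity. In the third, $z\in\Delta$ because $h(z)$ is unbalanced. This proves the claim.

Under the conditioning of Lemma 10, the expectation of $N_x\mathbf 1[N_x=N_z]$ is at most $C\sqrt{N_x+N_z}$. Consequently,
$$\mathbb E\big[E\,\mathbf 1[|\Delta|\le\Lambda]\big]\le C\,\mathbb E\Big[\mathbf 1[|\Delta|\le\Lambda]\sum_{x\ne z\in\Delta}\sqrt{N_x+N_z}\Big]\le C\Lambda^{3/2}\sqrt n,$$
where the last step uses $\sum_{x\in\Delta}\sqrt{N_x}\le\sqrt{|\Delta|n}$. Substituting in (2) gives the stated rate.

For the converse in the equivalence, an order-free model is also an ordered model. Replacing its random output by its most likely output at most doubles the error, so $R_n(H)\to0$ implies $d(H)<\infty$. $\square$

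### E.3 Proof of Theorem 3(b)

Let $H$ contain all bijections between two sets of size $K=\lfloor d/2\rfloor\ge4$. Memorizing $d$ ordered demonstrations gives error at most $\sum_xD(x)(1-D(x))^d\le K/(ed)<1/4$.

Take $D$ and $h$ uniform. Given the bag, $h$ is uniform among the count-preserving bijections. The Bayes error is thus at least $\frac12\Pr(Z>0)$, where $Z=\#\{z\ne1:N_z=N_1\}$.

Put $\lambda=n/K$. The sum $N_1+N_2$ is even with probability $\frac12(1+(1-4/K)^n)\ge\frac12$, and is at most $8\lambda$ with probability at least $\frac34$. Given an even sum $\sigma$, a tie has probability at least $c/\sqrt{1+\sigma}$. Hence $\mathbb EZ\ge cK/\sqrt{1+\lambda}$.

By Stirling's formula,
$$\Pr(N_1=N_2=N_3)\le\mathbb E\frac{C}{1+N_1+N_2+N_3}\le\frac C{1+\lambda}.$$
It follows that $\mathbb EZ^2\le\mathbb EZ+C(\mathbb EZ)^2$. Therefore
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c\min\Big(1,\frac{K^{3/2}}{\sqrt n}\Big).\qquad\square$$

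### E.4 Proof of Theorem 4

All preimages below are taken within $A$, and $N(T)=\sum_{x\in T}N_x$. Put $\tau=n^{2/7}$ and $\tau'=n^{6/7}$. By enlarging $C_m$, we may assume $\tau'\ge2m\tau$.

**Repair.** Let $U$ be the set of unbalanced answers and $Z=g^{-1}(U)$. For $x\notin Z$, keep $g(x)$. For $x\in Z$, find $y\in U$ and $T\subset Z$ with
$$x\in T,\qquad|T|\le m,\qquad|M_y-N(T)|\le m\tau,\tag{3}$$
and set $\hat y(x)=y$. Choose any answer if there is no solution.

**A typical event.** Let $Y_\Delta=g(\Delta)\cup h(\Delta)$ and $Z^+=g^{-1}(Y_\Delta)=h^{-1}(Y_\Delta)$. Then $U\subset Y_\Delta$, $Z\cup\Delta\subset Z^+$, and $|Z^+|\le2m|\Delta|$. The set $Z^+$ is determined by $(A,g)$. Condition on such a pair with $|\Delta|\le\Lambda$. Consider the event that all $T,T'\subset Z^+$ of size at most $m$ satisfy:

- (i) if $T\setminus T'$ contains an input of count above $\tau$, then $N(T)\ne N(T')$;
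- (ii) if $T\setminus T'$ contains an input of count above $\tau'$, then $|N(T)-N(T')|>m\tau$.

To bound its failure probability, let $K\ge2w$. Suppose $|N(T)-N(T')|\le w$ and some $x\in T\setminus T'$ has $N_x>K$. Then some $z\in T'\setminus T$ has $N_z\ge K/(2m)$. Given the other counts, these conditions allow at most $w+1$ values of $N_x$. By Lemma 10, each has probability at most $C\sqrt{m/K}$.

Take $(K,w)=(\tau,0)$ and $(\tau',m\tau)$, and sum over $T,T',x,z$. The event fails with probability at most
$$C_mL^{2m}\big(\tau^{-1/2}+\tau/\sqrt{\tau'}\big)\le C_mL^{2m}n^{-1/7}.$$

**Correctness on this event.** Apply (i) to the preimages of an answer under $g$ and $h$. This shows that every $x\in\Delta$ with $N_x>\tau$ has both $g(x)$ and $h(x)$ in $U$. In particular, inputs in $\Delta\setminus Z$ have count at most $\tau$.

Now let $N_x>\tau'$. If $x\notin Z$, then $x\notin\Delta$ and $\hat y(x)$ is correct.

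If $x\in Z$, then $y=h(x)$ lies in $U$, whether or not $x\in\Delta$. The set $T=h^{-1}(y)\cap Z$ solves (3), because $h^{-1}(y)\setminus Z\subset\Delta\setminus Z$. A solution with $y'\ne h(x)$ would contradict (ii) with $T'=h^{-1}(y')$. So $\hat y(x)$ is again correct.

Inputs outside $Z^+$ are always labeled correctly. Thus $E\le|Z^+|\tau'$ on the event, and $E\le n$ otherwise. Substituting in (2) completes the proof. $\square$

## F Proof of Theorem 5

Say that a task *fits* if it produces the observed number of ones.

### F.1 Finite swap number

Let $S=\operatorname{sw}(H)<\infty$. Shattering $v\ge2$ inputs forces $S\ge2^{v-2}$, so the VC dimension $v$ is finite.

The learner first chooses a fitting task $h_0$ from the bag. It then draws $t\le n/8$ of the input tokens without replacement. Let $F$ be the union of those sets $H_{a,b}$ of size at most $S$, over ordered pairs of drawn tokens. Then $|F|\le t^2S$. The learner uses a fitting member of $F$ if one exists, and uses $h_0$ otherwise.

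*Error from members of $F$.* By exchangeability, we may take the drawn tokens to be $x_1,\dots,x_t$ and condition on them. Fix $g\in F$ with $\delta=\operatorname{err}(g)>0$, and let $\xi=g-h$. For $g$ to fit, $\sum_{t<i\le n}\xi(x_i)$ must take a specified value in $[-t,t]$.

If $|\mathbb E\xi|\ge1/2$, Chebyshev's inequality bounds this probability by $C/n$. Otherwise, every point mass of $\xi$ is at most $1-\delta/4$, and (F3) gives $C/\sqrt{\delta n}$. Members of $F$ therefore contribute at most $Ct^2S/\sqrt n$ to the error.

*Error from $h_0$.* If $h_0$ is used, neither $h$ nor $h_0$ lies in $F$. Since both fit, $h_0$ has the same fraction $u$ of false ones and of false zeros among the demonstrations. Drawing one token of each kind would put $h$ or $h_0$ in $F$.

Given the bag, $h_0$ is thus used with probability at most $2(1-u)^t$. Its contribution to the empirical error is at most $4u(1-u)^t\le4/t$. By (F2), the total error is at most
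$$C\big(t^2S/\sqrt n+1/t+\sqrt{v/n}\big).$$
For large $n$, take $t=\lfloor n^{1/6}\rfloor$.

### F.2 Infinite swap number

**Two groups of tasks.** Let $n$ be large and $J=\lfloor\sqrt n/4\rfloor$. Choose $a,b$ for which both $H_{a,b}$ and $H_{b,a}$ are sufficiently large.

By (F4), extract a pattern of size $2J$ from $H_{a,b}$. Retain the members of $H_{b,a}$ with the most common restriction to its inputs, and extract from them a pattern of size $J2^{2J}$. By pigeonhole, the second pattern has $J$ inputs on which each task of the first is constant. Keep these inputs and their tasks. Then keep $J$ tasks of the first pattern that share the same constant, together with their inputs.

We obtain patterns $(h_i,z_i)_{i\le J}$ in $H_{a,b}$ and $(h'_i,z'_i)_{i\le J}$ in $H_{b,a}$. The tasks of each group agree with one another on the other group's inputs.

**The distribution.** Give $z_j$ mass $1/n$ if its pattern is triangular, and mass $j/n$ otherwise. Do the same for $z'_j$, adding masses when inputs coincide. These light masses total at most $1/8$. Divide the rest between $a$ and $b$ so that $\mathbb Eh_1=\mathbb Eh'_1$. Each of $a,b$ receives at least $3/8$.

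**Collision probabilities.** Let $\xi$ equal $1$, $-1$ and $0$ with probabilities $p$, $p'$ and $p_0$. The probability that $n$ independent copies sum to zero is the constant term of $(p_0+p\zeta+p'/\zeta)^n$. This term is unchanged when both $p$ and $p'$ are replaced by $\sqrt{pp'}$. It therefore equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-(\sqrt p-\sqrt{p'})^2-2\sqrt{pp'}\,(1-\cos\theta)\Big)^n d\theta.\tag{4}$$

Consider tasks $i\ne j$ in the same group. By (4), they produce equal counts with probability at most $e^{-|i-j|}$ in the triangular case, and at most $C(ij)^{-1/4}e^{-(\sqrt i-\sqrt j)^2}$ otherwise. For each $i$, both bounds sum over $j$ to at most $C$; for the second, group the terms by $\lfloor\sqrt j\rfloor$. So two independent uniform tasks from one group produce equal counts with probability at most $C/J$.

Next take $\xi=h_i-h'_j$. Here $p,p'\ge3/8$ and $|p-p'|\le2J/n$. The base in (4) is at least $1-1/n$ when $|\theta|\le n^{-1/2}$, and at least $-(1-2p_0)$ everywhere. If $p_0\ge J/(8n)$, then (4) is at least $c/\sqrt n-e^{-J/4}$, which is of order $1/\sqrt n$.

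For fixed $j$, any two indices $i,i'$ violating this condition satisfy $|i-i'|/n\le D(h_i\ne h_{i'})<J/(4n)$. Hence at least half of the indices $i$ satisfy it.

**Overlap.** Given the inputs, let $P_1(t)$ and $P_2(t)$ be the fractions of the two groups that produce $t$ ones. We have shown that
$$\mathbb E\sum_tP_1(t)P_2(t)\ge c/\sqrt n.$$

Condition on which draws are light and on their values. This determines whether two tasks in the same group produce equal counts. Except with probability $e^{-cn}$, at least $n/2$ draws remain to be split between $a$ and $b$. A task in the other group then produces that same count with conditional probability at most $C/\sqrt n$. Thus
$$\mathbb E\sum_tP_1P_2(P_1+P_2)\le\frac C{J\sqrt n}+2e^{-cn}\le\frac Cn.$$

Since $\min(P_1,P_2)\ge P_1P_2/(P_1+P_2)$, the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_t\min(P_1,P_2)\ge\frac{\big(\mathbb E\sum_tP_1P_2\big)^2}{\mathbb E\sum_tP_1P_2(P_1+P_2)}\ge c.$$

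Draw the task uniformly from the two groups. With probability at least $3/8$, the query is $a$, on which the groups disagree. Every order-free model then has average error at least $\frac38\cdot\frac c2$. $\square$

## G Proof of Proposition 6

Let $X=\{u_1,u_2,\dots\}$ and $Y=\{v_0,v_1,\dots\}$. Define $h_j(u_j)=v_0$, and $h_j(u_i)=v_i$ for $i\ne j$. An ordered model with one demonstration answers $v_i$ on query $u_i$, unless the demonstration is $(u_i,v_0)$, in which case it answers $v_0$. Its error is $D(u_j)(1-D(u_j))\le1/4$, so $d(H)=1$.

Let $D$ be uniform on $u_1,\dots,u_{n+1}$, and let $j$ be uniform on $\{1,\dots,n+1\}$. Consider the event that the query is some $u_i\ne u_j$, that $u_i$ is absent from the demonstrations, and that $u_j$ appears in them exactly once. Its probability is
$$\Big(\frac n{n+1}\Big)^2\Big(1-\frac2{n+1}\Big)^{n-1}\ge\frac{e^{-2}}4.$$

Exchanging the roles of $i$ and $j$ is a probability-preserving involution of this event. It leaves the multiset of all tokens unchanged, but changes the correct answer from $v_i$ to $v_j$. The error is therefore at least $e^{-2}/8>1/60$. $\square$
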